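# Gradient Outer Products on Closed Manifolds: Sharp Limits to Dimension Reduction and Graph Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient outer product $\Gamma$ has been proposed for supervised dimension reduction and graphical modeling of data on a manifold. We show that on a closed manifold it can discard a direction only if the data are thin in that direction. The manifold is connected and has dimension $d$, the sampling density is bounded above and below, and gradients are taken along the manifold. The regression function is a Morse function, possibly composed with a generic link. For every isometric embedding with $k$ bounded derivatives, $\Gamma$ has the same range as the covariance $\Sigma$ of the explanatory variables, and

$$c\,\lambda_j(\Sigma)^{1+d/(2k)}\le\lambda_j(\Gamma)\le C\,\lambda_j(\Sigma)^{1-1/k}.$$

The constants depend on the manifold, the density, the regression function and the derivative bound, but not otherwise on the embedding or the ambient dimension. Explicit bendings of the sphere show that both exponents are optimal for $k\ge2$. The proof rests on a sharp inequality that controls a function by its derivative along a single gradient field. We also show that on the sphere no estimator linear in the responses escapes the obstruction through its normal component. Finally, for $d,k\ge2$ we find the exact exponent of the accuracy that a tangent gradient estimate needs in order to determine the graphical model.

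**Keywords:** gradient outer product, manifold learning, dimension reduction, graphical models, Morse functions, lower bounds

## 1. Introduction

Two assumptions are often used to make high-dimensional regression tractable. One is that the explanatory variables lie on a manifold of low dimension. The other is that the response depends on a few linear combinations of them. Wu et al. (2010) treat both with one matrix, the average outer product of the gradient of the regression function. Directions with small eigenvalues are discarded, and the pseudo-inverse of the matrix, assumed to have low rank, defines a graphical model. In this paper we ask how small these eigenvalues can be.

Earlier work on this matrix falls into three groups.

1. Index models in Euclidean space or on product domains, where the range of the matrix is the index space (Samarov, 1993; Xia et al., 2002; Yuan et al., 2023; Zhu et al., 2026). Small eigenvalues then imply small approximation error through a Poincaré inequality (Constantine et al., 2014).
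2. Estimation of gradients along a manifold (Mukherjee et al., 2010; Aswani et al., 2011). Proposition 11 of Wu et al. (2010) states that the estimated matrix still filters out the irrelevant directions in this setting.
3. Feature learning, where the matrix serves as a metric, either globally (Radhakrishnan et al., 2024) or locally near a manifold (Kokot et al., 2026).

To our knowledge, none of this work bounds the whole spectrum from below in terms of the shape of the manifold.

Such a bound is an inequality for one directional derivative. The closest result we know is due to Steinerberger (2016). For suitable constant directions $\alpha$ on the flat torus he proved $\|\nabla u\|_2^{d-1}\|\alpha\cdot\nabla u\|_2\ge c\|u\|_2^d$ for all $u$ of mean zero. That inequality comes from equidistribution of the flow, a property that gradient flows lack. For gradient flows, it is a classical consequence of Morse theory that a continuous function constant on trajectories is constant. Dang and Rivière (2019) describe the long time behavior of these flows under transversality and linearization assumptions, with rates given by the Hessian eigenvalues. Our inequality needs neither assumption, and its exponent depends only on the dimension.

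The contributions are (1) a sharp inequality along the gradient flow of a Morse function on a closed manifold, (2) a comparison of the gradient outer product with the covariance matrix, with optimal exponents, (3) a lower bound for all linear gradient estimates on the sphere, which shows that the filtering property above fails in general, and (4) a sharp stability bound for the graphical model built from a tangent gradient estimate.

## 2. The Gradient Outer Product on a Closed Manifold

Throughout, $\mathcal M$ is a smooth connected Riemannian manifold of dimension $d\ge1$ that is closed, meaning compact and without boundary. The probability measure $\rho$ has a density lying between two positive constants, and $\|\cdot\|_2$ is the norm of $L^2_\rho$. The symbol $\nabla$ denotes the gradient or covariant derivative on $\mathcal M$.

The explanatory variables are $X=\varphi(Q)$, where $Q\sim\rho$ and $\varphi:\mathcal M\to\mathbb R^p$ is a smooth isometric embedding. For a regression function $f$ on $\mathcal M$ put

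$$\Gamma=\mathbb E\big(d\varphi(\nabla f)\otimes d\varphi(\nabla f)\big),\qquad \Sigma=\operatorname{cov}(X).$$

The first matrix is the manifold gradient outer product of Wu et al. (2010, Section 2.3). Eigenvalues are listed in decreasing order.

For a unit vector $v$ let $u_v=v\cdot\varphi$. The *width* of the data in direction $v$ is

$$w(v)=\operatorname{osc}u_v=\max u_v-\min u_v .$$

Since $v\cdot d\varphi(\nabla f)=du_v(\nabla f)$, we have

$$v^T\Gamma v=\|\langle\nabla f,\nabla u_v\rangle\|_2^2,\qquad v^T\Sigma v\le w(v)^2,\qquad|\nabla u_v|\le1. \tag{1}$$

Thus $\Gamma v=0$ exactly when the coordinate $u_v$ is constant along the trajectories of $\nabla f$.

### 2.1 Illustration on a Closed Curve

In the Swiss roll example of Wu et al. (2010), the height is constant along every gradient trajectory, and $\Gamma$ correctly discards it. Consider instead the closed curve

$$X=(\cos t,\ \sin t,\ \cos mt,\ \sin mt),$$

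with $t$ uniform on $[0,2\pi]$, an integer $m\ge4$, and $f=X_1$. The gradient along the curve is $-\sin t\,X'(t)/(1+m^2)$, so

$$\Gamma=\frac{1}{8(1+m^2)^2}\operatorname{diag}(3,\ 1,\ 2m^2,\ 2m^2).$$

The response depends on one coordinate, but $\Gamma$ has full rank. Moreover, its two leading directions satisfy $\mathbb E(f\mid X_3,X_4)=0$. We will see that full rank is the rule on closed manifolds.

### 2.2 Comparison with the Covariance Matrix

A smooth function is Morse if its Hessian is invertible at every critical point.

**Definition 1** *A function $f$ is* nondegenerate *if $f=g\circ h$, where $h$ is a Morse function on $\mathcal M$ and the link $g$ is a Morse function on $\mathbb R$ with $g'\ne0$ at the critical values of $h$.*

Taking $g(t)=t$ gives all Morse functions, an open dense subset of $C^\infty(\mathcal M)$. The function $b\cdot\varphi$ is Morse for almost every $b\in\mathbb R^p$ (Guillemin and Pollack, 1974, Section 1.7). So the definition also covers generic single-index models $g(b^TX)$, with or without a monotone link.

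**Definition 2** *An isometric embedding is* $(k,B)$-bounded *if $\|\nabla^ju_v\|_\infty\le B$ for all unit vectors $v$ and all $1\le j\le k$.*

Every isometric embedding is $(1,1)$-bounded. If the image has reach at least $\tau$, its second fundamental form is at most $1/\tau$ (Niyogi et al., 2008, Proposition 6.1), so the embedding is $(2,\max\{1,1/\tau\})$-bounded.

The main result follows. It is proved in Section 4.1, and its exponents are shown to be optimal in Section 4.2.

**Theorem 3** *Let $f$ be nondegenerate, let $k\ge1$ be an integer and let $B\ge1$. There are $c,C>0$, depending only on $(\mathcal M,\rho,f,k,B)$, such that for every $p$, every $(k,B)$-bounded embedding in $\mathbb R^p$ and every unit vector $v$,*

$$c\,w(v)^{2+d/k}\le v^T\Gamma v\le C\,(v^T\Sigma v)^{1-1/k}. \tag{2}$$

*Consequently $\operatorname{range}\Gamma=\operatorname{range}\Sigma$, and for $1\le j\le p$,*

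$$c\,\lambda_j(\Sigma)^{1+d/(2k)}\le\lambda_j(\Gamma)\le C\,\lambda_j(\Sigma)^{1-1/k}. \tag{3}$$

For $k=1$ the right sides are read as $C$. The upper bounds follow from standard interpolation, and the lower bounds are the substance of the theorem. The response enters only through the constants. Both exponents in (3) tend to one as $k$ grows, so for smooth embeddings the small eigenvalues of $\Gamma$ follow those of principal component analysis on a logarithmic scale.

### 2.3 Consequences for Dimension Reduction

Let $P_\varepsilon$ be the orthogonal projection onto the span of the eigenvectors of $\Gamma$ with eigenvalue at most $\varepsilon$. These are the directions that thresholding discards.

**Corollary 4** *Under the assumptions of Theorem 3, the set $P_\varepsilon\varphi(\mathcal M)$ has diameter at most $C\varepsilon^{k/(2k+d)}$. If $\varphi(\mathcal M)$ has reach at least $\tau$, then for all $x,x'\in\varphi(\mathcal M)$,*

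$$|(I-P_\varepsilon)(x-x')|^2\ge\big(1-C'\varepsilon^{2/(d+4)}\big)|x-x'|^2,$$

*where $C'$ depends only on $(\mathcal M,\rho,f,\tau)$.*

At a small threshold the retained projection is therefore a near isometry of the entire manifold. It suffices for predicting this response because it suffices for predicting every response.

The rank statement extends to models with several indices.

**Corollary 5** *Let $f\in C^1(\mathcal M)$ be arbitrary and let $b\cdot\varphi$ be Morse. For all but at most $p$ values of $t$, the gradient outer product of $f+t\,b\cdot\varphi$ has the same range as $\Sigma$.*

When $b$ lies in the index space of $f$, the perturbation only adds a linear term to the link.

## 3. An Inequality Along the Gradient Flow

By (1), we need to control the oscillation of a function by its derivative along $\nabla f$.

**Theorem 6** *If $f$ is nondegenerate, there is $C=C(\mathcal M,\rho,f)$ such that every $u\in C^1(\mathcal M)$ satisfies*

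$$(\operatorname{osc}u)^{d+2}\le C\,\|\nabla u\|_\infty^{d}\int_{\mathcal M}\langle\nabla f,\nabla u\rangle^2\,d\rho. \tag{4}$$

There is no $f$ for which $d$ can be replaced by a smaller number in (4). To see this, take a bump of height $r$ and radius $r$ centered at a maximum of $f$. Its gradient is of order one and $|\nabla f|=O(r)$ on its support, so the integral is $O(r^{d+2})$.

Transporting the $L^2$ bound along the flow would cost a Jacobian that grows exponentially, at a rate set by the Hessians. We avoid this by averaging over a new tube in each time step, with a radius adapted to the speed of the flow.

In this section $f$ is smooth and scaled so that $|\nabla f|\le1$ and $|\nabla^2f|\le1$. We write $\psi=\langle\nabla f,\nabla u\rangle$. A trajectory is a solution of $q'=\nabla f(q)$. The first lemma uses the commutator estimate familiar from transport equations (DiPerna and Lions, 1989).

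**Lemma 7** *There are $t_0\in(0,1/4]$ and $\delta_0,C>0$, depending only on $(\mathcal M,\rho)$, with the following property. Suppose $|\nabla u|\le1$ and $q$ is a trajectory with $\gamma=|\nabla f(q(0))|>0$. Then for $0\le t\le t_0$ and $0<\delta\le\delta_0$,*

$$|u(q(t))-u(q(0))|\le C\big(\delta+\|\psi\|_2\,\delta^{(1-d)/2}\gamma^{-1/2}\big).$$

**Proof** Take $2\delta_0$ smaller than the injectivity radius, and use normal coordinates on the ball of radius $2\delta_0$ about $q(0)$. Let $\xi$ be the coordinate expression of $\nabla f$. By compactness there is $\Lambda\ge1$, depending only on $(\mathcal M,\rho)$, such that on this ball $|\xi|\le\Lambda$, both $\xi$ and $u$ are $\Lambda$-Lipschitz, and Lebesgue measure is at most $\Lambda\rho$.

Set $t_0=\min\{\delta_0,1/4\}/\Lambda$. For $0\le t\le t_0$ we have $|q(t)|\le\delta_0$, and Gronwall's inequality gives

$$|\xi(q(t))-\xi(0)|\le\Lambda|q(t)|\le(e^{1/4}-1)\gamma\le\gamma/2 .$$

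Since $|\xi(0)|=\gamma$, it follows that

$$|q(t)-q(t')|\ge\tfrac12\gamma|t-t'|\qquad\text{for }t,t'\in[0,t_0]. \tag{5}$$

Let $\bar u(t)$ be the average of $u(q(t)+z)$ over the ball $|z|\le\delta$, whose volume we call $V_\delta$. Then $|\bar u(t)-u(q(t))|\le\Lambda\delta$. The derivative of $u(q(t)+z)$ in $t$ is $Du(q(t)+z)\,\xi(q(t))$, which differs from $\psi(q(t)+z)$ by at most $\Lambda^2\delta$. Hence

$$|\bar u(t)-\bar u(0)|\le\Lambda^2\delta t_0+\int|\psi(y)|\,\mu(y)\,dy,$$

where

$$\mu(y)=V_\delta^{-1}\operatorname{Leb}\{t'\in[0,t_0]:|q(t')-y|\le\delta\}.$$

We have $\int\mu=t_0$, and $\mu\le4\delta/(\gamma V_\delta)$ by (5). So $\int\mu^2\le C\delta^{1-d}/\gamma$, and the Cauchy–Schwarz inequality gives the claim. ■

To add up the steps we must bound the time that a trajectory spends at each speed. We do this through the measure of the near-critical values, a quantity studied by Yomdin (1983). The condition we need is

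$$\operatorname{Leb}\big(f(\{|\nabla f|\le\gamma\})\big)\le A\gamma^2\qquad\text{for all }\gamma>0. \tag{6}$$

**Proposition 8** *Suppose (6) holds. On the closure of any trajectory, the oscillation of any $u\in C^1(\mathcal M)$ is at most*

$$\Delta=C\,A\,\|\nabla u\|_\infty^{d/(d+2)}\,\|\psi\|_2^{2/(d+2)},$$

*where $C$ depends only on $(\mathcal M,\rho)$.*

**Proof** We may assume that the trajectory is not constant and that $\psi\not\equiv0$. By homogeneity take $\|\nabla u\|_\infty=1$, and put $r=\|\psi\|_2^{2/(d+2)}$.

Divide time into steps $[jt_0,(j+1)t_0]$ with $j\in\mathbb Z$, and let $\gamma_j=|\nabla f(q(jt_0))|$. Since $|\nabla^2f|\le1$, the speed stays in $[\gamma_j/2,2\gamma_j]$ during step $j$. We claim that the oscillation of $u$ during this step is at most

$$C\,r\min\big\{\gamma_j/r,\ (r/\gamma_j)^{1/(d+1)}\big\}. \tag{7}$$

If $\gamma_j\le r$, this holds because the step has length at most $2t_0\gamma_j$. If $\gamma_j>r$, then $r<1$, and we apply Lemma 7 with $\delta=\delta_0r(r/\gamma_j)^{1/(d+1)}$. Since $\|\psi\|_2^2=r^{d+2}$, both terms of the lemma are then constant multiples of $\delta$.

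Next fix $\gamma>0$ and consider the steps with $\gamma/2<\gamma_j\le\gamma$. Along the trajectory $\frac{d}{dt}f(q)=|\nabla f(q)|^2$. So during each such step $f$ sweeps an interval of length at least $t_0\gamma^2/16$. These intervals have disjoint interiors and lie in $f(\{|\nabla f|\le2\gamma\})$. By (6) there are at most $64A/t_0$ such steps.

Taking $\gamma=2^\ell r$ and summing (7), we bound the total oscillation by

$$CAr\sum_{\ell\in\mathbb Z}\min\{2^\ell,2^{-\ell/(d+1)}\}\le C'Ar .$$

The bound extends to the closure by continuity. ■

**Proof of Theorem 6** Write $f=g\circ h$. Let $N_h$ be the number of critical points of $h$, and let $N_g$ be the number of zeros of $g'$ in $h(\mathcal M)$. Both are finite, so the set $\mathcal V$ of critical values of $f$ is finite.

We first verify (6). Let $z$ be a critical point of $f$. There are two cases.

- If $\nabla h(z)=0$, then $z$ is a Morse critical point of $f$. Near $z$ we have $|\nabla f|\ge c\operatorname{dist}(\cdot,z)$ and $|f-f(z)|\le C\operatorname{dist}(\cdot,z)^2$.
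- Otherwise $g'(h(z))=0$ and $g''(h(z))\neq0$. Near $z$ we have $|\nabla f|\ge c|h-h(z)|$ and $|f-f(z)|\le C|h-h(z)|^2$.

By compactness there is $A_0$ with

$$\operatorname{dist}(f(q),\mathcal V)\le A_0|\nabla f(q)|^2\qquad\text{for all }q\in\mathcal M. \tag{8}$$

This gives (6) with $A=2A_0|\mathcal V|$.

Now fix $q\in\mathcal M$ and follow the forward trajectory of $\nabla h$ from $q$. Its closure contains a critical point $z$ of $h$, because $|\nabla h|^2$ is integrable in time along it. Unless $q$ is itself critical, $h$ increases strictly along this trajectory. Hence the zeros of $g'\circ h$ cut it into at most $N_g+1$ arcs. Since $\nabla f=g'(h)\nabla h$, each open arc is part of a trajectory of $\nabla f$, up to reparametrization. Proposition 8 gives

$$|u(q)-u(z)|\le(N_g+1)\Delta .$$

So $u(\mathcal M)$ is covered by $N_h$ intervals of length $2(N_g+1)\Delta$. As $\mathcal M$ is connected, $u(\mathcal M)$ is an interval. Therefore

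$$\operatorname{osc}u\le C(\mathcal M,\rho)\,A\,N_h(N_g+1)\,\|\nabla u\|_\infty^{d/(d+2)}\|\psi\|_2^{2/(d+2)}, \tag{9}$$

which is (4). ■

Proposition 8 also explains the cases in which $\Gamma$ does discard a wide direction. Assume only (6). By (1), every $q$ has a critical point $z$ of $f$ with

$$|P_\varepsilon(\varphi(q)-\varphi(z))|\le CA\,\varepsilon^{1/(d+2)}.$$

In the discarded coordinates, the critical set of $f$ must therefore nearly fill out the whole manifold. This happens, for example, on a product of two manifolds when $f$ depends on one factor only.

## 4. Limits of Dimension Reduction Using Gradients

We now derive the results of Section 2 and show that the exponents in Theorem 3 are optimal. We then consider estimates that need not be tangent to the manifold.

### 4.1 Relation to Principal Components

We use the interpolation inequalities

$$\|\nabla u\|_{L^s}\le C\,\|u\|_{L^s}^{1-1/k}\|u\|_{W^{k,s}}^{1/k},\qquad s\in\{2,\infty\}$$

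(Nirenberg, 1959), which transfer to $\mathcal M$ through a finite atlas. Apply them to $u_v-\mathbb Eu_v$, which is bounded by $w(v)\le\operatorname{diam}\mathcal M$. For a $(k,B)$-bounded embedding they give

$$\|\nabla u_v\|_\infty\le C\,w(v)^{1-1/k},\qquad\|\nabla u_v\|_2^2\le C\,(v^T\Sigma v)^{1-1/k}. \tag{10}$$

**Proof of Theorem 3** By (1), (4) and (10),

$$w(v)^{d+2}\le C\,w(v)^{d-d/k}\,v^T\Gamma v,$$

which is the lower bound in (2). The upper bound follows from (10) and $v^T\Gamma v\le\|\nabla f\|_\infty^2\|\nabla u_v\|_2^2$.

By (1) and (2), $\Gamma v=0$ exactly when $u_v$ is constant, that is, when $\Sigma v=0$. Finally, since $w(v)^2\ge v^T\Sigma v$, inequality (2) places $v^T\Gamma v$ between two nondecreasing functions of $v^T\Sigma v$ on the unit sphere. The Courant–Fischer formula gives (3). ■

**Proof of Corollary 4** For a unit vector $v$ in the range of $P_\varepsilon$, inequality (2) gives $w(v)\le C\varepsilon^{k/(2k+d)}$. This is the first claim.

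Under the reach assumption take $k=2$. Then (10) gives $\|\nabla u_v\|_\infty\le C\varepsilon^{1/(d+4)}$, so

$$|P_\varepsilon(x-x')|\le C\varepsilon^{1/(d+4)}\operatorname{dist}_{\mathcal M}(x,x').$$

If $|x-x'|\le\tau/2$, the geodesic distance is at most $2|x-x'|$ (Niyogi et al., 2008, Proposition 6.3). Otherwise it is at most $(2\operatorname{diam}\mathcal M/\tau)|x-x'|$. The second claim follows from Pythagoras' theorem. ■

**Proof of Corollary 5** Define linear maps from $\operatorname{range}\Sigma$ to $L^2_\rho$ by

$$Sv=v\cdot d\varphi(\nabla f),\qquad Tv=v\cdot d\varphi(\nabla(b\cdot\varphi)).$$

By Theorem 3, $T$ is injective and has a left inverse $T^-$. The conclusion fails at $t$ only if $S+tT$ has a kernel. In that case $-t$ is an eigenvalue of $T^-S$. ■

### 4.2 Optimality of the Exponents

Write points of the round sphere $S^d$ as $(\cos\theta,\ s\omega)$, with $\theta\in[0,\pi]$, $s=\sin\theta$ and $\omega\in S^{d-1}$. We keep the metric, the uniform measure and the function $f=\cos\theta$ fixed, and vary only the embedding. Implied constants do not depend on the small parameter $r$.

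**Theorem 9** *For every $d\ge1$ and $k\ge1$ there are $B$ and two families of $(k,B)$-bounded embeddings of $S^d$, indexed by small $r>0$, with unit vectors $v$ such that:*

*(a) in the first family, $w(v)^2\asymp v^T\Sigma v\asymp r^{2k}$ and $v^T\Gamma v\asymp r^{2k+d}$;*

*(b) in the second family, $v^T\Sigma v\asymp r^{2k}$ and $v^T\Gamma v\asymp r^{2k-2}$.*

*For $k\ge2$ one can take $p=2d+1$ in (a) and $p=d+2$ in (b). In that case these are also the orders of $\lambda_p(\Sigma)$ and $\lambda_p(\Gamma)$, and $f$ is a smooth increasing function of $X_1$.*

**Proof** (a) The gradient trajectories are the meridians. We bend the sphere so that it acquires coordinates which are constant on meridians except near the poles. Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a small constant $\kappa>0$ put

$$a_2(\theta)=\kappa r^k\chi(s/r).$$

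Suppose first that $k\ge2$. Define

$$\beta=\arcsin(a_2/s),\qquad a_1=s\cos\beta,\qquad z(\theta)=1-\int_0^\theta\sin t\,\sqrt{1-\beta'(t)^2}\,dt,$$

$$\varphi_r=(z,\ a_1\omega,\ a_2\omega)\in\mathbb R\times\mathbb R^d\times\mathbb R^d. \tag{11}$$

The functions $a_2$ and $\beta$ vanish where $s\le r$. Where $s\ge r$, the chain rule gives, for $\kappa\le1/2$,

$$|a_2^{(j)}|\le C_j\kappa r^ks^{-j},\qquad|\beta^{(j)}|\le C_j\kappa r^ks^{-1-j}.$$

Since $r^k\le s^2$ there, we can fix $\kappa$ so that $|\beta'|\le1/2$.

Near each pole $\varphi_r$ is a translate of $\varphi_0=(\cos\theta,s\omega,0)$, so it is smooth. It is isometric because

$$a_1^2+a_2^2=s^2,\qquad z'^2+a_1'^2+a_2'^2=s^2(1-\beta'^2)+\cos^2\theta+s^2\beta'^2=1 .$$

It is injective because $dz/d(\cos\theta)\ge\sqrt3/2$ and $a_1>0$ away from the poles. The same derivative bound shows that $f$ is a smooth increasing function of $X_1=z$.

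Where $s\ge r$, the bounds on $\beta$ give

$$|(a_1-s)^{(j)}|\le Cr^{2k}s^{-1-j}\quad(j\ge0),\qquad|(z-\cos\theta)^{(j)}|\le Cr^{2k}s^{-2-j}\quad(j\ge1).$$

Both right sides are at most $Cr^ks^{-j}$. On the sphere $|\nabla^j\theta|\le Cs^{1-j}$ and $|\nabla^j\omega|\le Cs^{-j}$ for $j\ge1$. Hence

$$|\nabla^j(\varphi_r-\varphi_0)|\le Cr^{k-j},\qquad1\le j\le k.$$

So the family is $(k,B)$-bounded, and $\varphi_r\to\varphi_0$ in $C^1$.

After the last $d$ coordinates are divided by $\kappa r^k$, the map $\varphi_r$ converges boundedly and almost everywhere to $(\cos\theta,s\omega,\omega)$. These $2d+1$ functions and the constant function are linearly independent, so their covariance is positive definite. Therefore, for $v=e_p$,

$$\lambda_p(\Sigma)\asymp v^T\Sigma v\asymp w(v)^2\asymp r^{2k}.$$

On the other hand, $\langle\nabla f,\nabla u_v\rangle=-s\,a_2'\,\omega_d$. This function is $O(r^k)$ and is supported on $\{s\le2r\}$, a set of measure $O(r^d)$. So $\lambda_p(\Gamma)\le v^T\Gamma v\le Cr^{2k+d}$. Theorem 3 gives the matching lower bound.

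For $k=1$ let $u=a_2\omega_d$, with $\kappa$ so small that $|\nabla u|\le1/2$. The round metric minus $du\otimes du$ is then a smooth Riemannian metric. By Nash (1956) it has a smooth isometric embedding in a Euclidean space. Appending $u$ as the last coordinate gives an isometric embedding of the round sphere. The estimates for $v=e_p$ are unchanged.

(b) In the standard embedding, replace the coordinate $x_0=\cos\theta$ by $c_1(x_0)$ and append $c_2(x_0)$, where

$$c_2(t)=\tfrac12r^k\sin(t/r),\qquad c_1(t)=\int_0^t\sqrt{1-c_2'(y)^2}\,dy.$$

The curve $(c_1,c_2)$ has unit speed and $k$ uniformly bounded derivatives, and $c_1'\ge\sqrt3/2$. So this is a $(k,B)$-bounded embedding. For $v=e_p$, the Riemann–Lebesgue lemma gives

$$v^T\Sigma v\asymp r^{2k},\qquad v^T\Gamma v=\mathbb E\big(c_2'(x_0)^2s^4\big)\asymp r^{2k-2}.$$

Let $k\ge2$. Divide the last row and column of $\Sigma$ by $r^k$, and those of $\Gamma$ by $r^{k-1}$. By the same lemma both matrices converge to block diagonal limits. The first blocks are the matrices of the standard sphere, which are positive definite by Theorem 3, and the last entries are positive. This gives the orders of the smallest eigenvalues. ■

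### 4.3 Linear Gradient Estimates

The kernel estimates of Wu et al. (2010) are $\mathbb R^p$-valued fields, and only their tangential part is claimed to converge (their Proposition 8). A normal component could in principle restore low rank. Suppose $F=d\varphi(\nabla f)+N$, with $N$ normal to the manifold, and $v\cdot F=0$. Then Theorem 3 forces

$$\|N\|_2\ge c\,w(v)^{1+d/(2k)}.$$

We show that linear estimates cannot in general supply the required component.

Call an estimate *linear* if $\hat F(x)=\sum_{j=1}^ny_jA_j(x)$, where the fields $A_j$ may depend on $x_1,\dots,x_n$ but not on the responses. The least squares algorithms of Mukherjee et al. (2010) and Wu et al. (2010) are linear whenever the kernel, bandwidth and regularization are chosen without the responses.

Let $\mathcal M$ be the unit sphere in $\mathbb R^p$, $p\ge2$, with the uniform measure. Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. Writing $x^i$ for the coordinates, consider the single-index functions $f_i(x)=(x^i)^2-1/p$. With $\Pi_x$ the tangential projection, put

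$$L_i=\|\Pi_x\hat F-\nabla f_i\|_2^2+\sum_{l\ne i}\|e_l\cdot\hat F\|_2^2 .$$

The first term is the error along the manifold. The second is the weight that $\int\hat F\otimes\hat F\,d\rho$ gives to the irrelevant directions.

**Proposition 10** *There is $c_p>0$, depending only on $p$, with the following property. For every $n$ and every linear estimate there is an $i$ such that, when the regression function is $f_i$, we have $L_i\ge c_p$ with probability at least $1/p$.*

**Proof** Run the $p$ problems on the same design points. Take independent $Z_1,\dots,Z_p\sim\mathcal N(0,\sigma^2I_n)$ with mean $\bar Z$, and give problem $i$ the noise vector $\sqrt{p/(p-1)}\,(Z_i-\bar Z)$. Each problem then has the correct distribution. The response vectors sum to zero, because $\sum_if_i=0$ on the sphere. By linearity the estimates $\hat F_i$ also sum to zero. So the errors $E_i=\hat F_i-2x^ie_i$ satisfy

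$$\sum_ix\cdot E_i(x)=-2.$$

For $x\ne\pm e_i$ write $x=t_i+n_i$, where

$$t_i=\frac{x^i(e_i-x^ix)}{1-(x^i)^2}.$$

The vector $t_i$ is tangent at $x$, and $n_i\perp e_i$. Also

$$m_i(x):=|t_i|^2+|n_i|^2=\frac{1+(x^i)^2}{1-(x^i)^2}.$$

The integrand of $L_i$ is $\ell_i=|\Pi_xE_i|^2+\sum_{l\ne i}(e_l\cdot E_i)^2$, so $|x\cdot E_i|\le\sqrt{m_i\ell_i}$. By Cauchy–Schwarz, $\sum_i\ell_i\ge4/\sum_im_i$. Integrating, we find that for every sample

$$\sum_iL_i\ge p\,c_p,\qquad c_p=\frac4p\int\frac{d\rho}{\sum_im_i}>0 .$$

Hence one of the $p$ events $\{L_i\ge c_p\}$ always occurs. ■

Wu et al. (2010) form $\hat\Gamma$ by averaging over the sample instead of $\rho$. This makes no difference when the kernel and weights are bounded and the regularization parameter $\lambda$ of $\hat F$ satisfies $\lambda\sqrt n\to\infty$. The tuning in Corollary 3.2 of Mukherjee et al. (2010), $\lambda=n^{-(d+3)/(2d+7)}$, is of this kind.

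Indeed, comparing the objective with its value at zero gives $\|\hat F\|_K^2=O_P(1/\lambda)$. The empirical and population second moment operators on the kernel space differ by $O_P(n^{-1/2})$ in Hilbert–Schmidt norm. So the two averages differ by $o_P(1)$. For such tuning, the conclusions of Propositions 8 and 11 of Wu et al. (2010) cannot both hold for all of $f_1,\dots,f_p$.

## 5. Graphical Models on Closed Manifolds

The graphical model of Wu et al. (2010) is given by the partial correlations

$$R_{ij}=-J_{ij}/\sqrt{J_{ii}J_{jj}},$$

where $J$ is the pseudo-inverse of $\Gamma$. Assume that no coordinate of $X$ is constant. For nondegenerate $f$, Theorem 3 then gives $J_{ii}>0$. Let

$$w_*=\min\{w(v):v\in\operatorname{range}\Sigma,\ |v|=1\}$$

be the smallest width of the data within their affine span.

Proposition 13 of that paper needs the error in $\Gamma$ to be small compared with the smallest nonzero eigenvalue. By Theorem 9 this eigenvalue can be of order $w_*^{2+d/k}$. For tangent estimates, Theorem 6 shows that much less accuracy is enough. To isolate the effect of gradient error we average with respect to $\rho$.

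**Theorem 11** *(a) Under the assumptions of Theorem 3, let $\xi$ be a tangent field with $\|\xi-\nabla f\|_2\le\eta$. Let $\tilde R$ be computed from the pseudo-inverse of $\tilde\Gamma=\int d\varphi(\xi)\otimes d\varphi(\xi)\,d\rho$, without thresholding. If $\eta\le c\,w_*^{(d+2)/(2k)}$, then*

$$\max_{i\ne j}|\tilde R_{ij}-R_{ij}|\le C\,\eta\,w_*^{-(d+2)/(2k)}.$$

*The constants depend only on $(\mathcal M,\rho,f,k,B)$.*

*(b) For $d,k\ge2$ this exponent is optimal. On the embedded spheres (11) there are Morse functions $f_0,f_1$, for which (a) holds with constants independent of $r$, and indices $i\neq j$, such that*

$$\|\nabla f_1-\nabla f_0\|_2\le C\,w_*^{(d+2)/(2k)},\qquad R_{ij}(f_0)=0,\qquad R_{ij}(f_1)\ge c .$$

*With standard normal noise and $n\le c\,w_*^{-(d+4)/k}$ observations, every test for the edge $ij$ errs with probability at least $1/4$ under $f_0$ or under $f_1$, even if the embedding and $\rho$ are known.*

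**Proof** (a) Let $v$ be a unit vector in $\operatorname{range}\Sigma$ and put $L=\|\nabla u_v\|_\infty$. By the triangle inequality in $L^2_\rho$,

$$\big|(v^T\tilde\Gamma v)^{1/2}-(v^T\Gamma v)^{1/2}\big|\le\eta L.$$

By (4) and (10),

$$\frac{L^2}{v^T\Gamma v}\le C\Big(\frac{L}{w(v)}\Big)^{d+2}\le C'w_*^{-(d+2)/k}.$$

Both matrices vanish on $\ker\Sigma$, since $\xi$ is tangent. So, with $\delta=\sqrt{C'}\,\eta\,w_*^{-(d+2)/(2k)}\le1/2$,

$$(1-\delta)^2\Gamma\preceq\tilde\Gamma\preceq(1+\delta)^2\Gamma .$$

Inverting on the common range gives $(1+\delta)^{-2}J\preceq\tilde J\preceq(1-\delta)^{-2}J$. Hence $|\tilde J_{ij}-J_{ij}|\le C\delta\sqrt{J_{ii}J_{jj}}$ for all $i,j$, and $\tilde J_{ii}\ge4J_{ii}/9$. The bound on $\tilde R$ follows.

(b) Since $\lambda_p(\Sigma)^{1/2}\le w_*\le w(e_p)$, we have $w_*\asymp r^k$. Let $U=a_2\omega$ denote the last $d$ coordinates, and let $i,j$ be the indices of $U_1,U_2$.

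Take $f_0=\cos\theta$. The reflection $\omega_1\mapsto-\omega_1$ preserves $f_0$ and $\rho$. It acts on $\mathbb R^p$ by a diagonal sign matrix that changes the sign of $U_1$ and fixes $U_2$. This matrix commutes with $\Gamma$, hence with $J$. So $R_{ij}(f_0)=0$.

Let $e=(e_1+e_2)/\sqrt2\in\mathbb R^d$, and let $\zeta\not\equiv0$ be smooth and supported in $[3,4]$. Put

$$f_1=\cos\theta+\kappa'r^2\zeta(\theta/r)\,(e\cdot\omega).$$

The added term has gradient $O(\kappa'r)$ and Hessian $O(\kappa')$. Its support has measure $O(r^d)$ and, for small $r$, lies in $\{s>2r\}$. Fix $\kappa'>0$ so small that $|\nabla f_1|\ge s/2$.

Then $f_1$ is Morse with the poles as its only critical points, and (8) holds with $\mathcal V=\{\pm1\}$ and $A_0$ independent of $r$. By (9) the constants in (a) are uniform. Moreover,

$$\|\nabla f_1-\nabla f_0\|_2^2\le Cr^{d+2},\qquad\|f_1-f_0\|_2^2\le Cr^{d+4}. \tag{12}$$

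Since $a_2$ is constant on the support of the added term,

$$dU(\nabla f_1)=-s\,a_2'\,\omega+\kappa'r^2\zeta(\theta/r)\,a_2\,s^{-2}\big(e-(e\cdot\omega)\omega\big).$$

The two terms have disjoint supports and are $O(r^k)$. For uniform $\omega$ we have $\mathbb E\,\omega\otimes\omega=I/d$ and

$$\mathbb E\big(e-(e\cdot\omega)\omega\big)^{\otimes2}=\frac{I+(d^2-2)ee^T}{d(d+2)}.$$

Divide the last $d$ rows and columns of $\Gamma(f_1)$ by $r^{k+d/2}$. The matrix is invertible, so this does not change the partial correlations. As $r\to0$, the blocks behave as follows.

- The last block tends to $\alpha_1I+\alpha_2ee^T$ with $\alpha_1,\alpha_2>0$. This follows on rescaling the distance to each pole by $r$ and using $d\ge2$.
- The off-diagonal block is $O(r^{d/2})$, because $dU(\nabla f_1)$ is supported on a set of measure $O(r^d)$.
- The first block tends to the positive definite gradient outer product of the standard sphere.

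Hence $R_{ij}(f_1)\to\alpha_2/(2\alpha_1+\alpha_2)>0$. Taking $f=f_0$ and $\xi=\nabla f_1$ shows that (a) fails for every smaller exponent.

Finally, by (12) the Kullback–Leibler divergence between the two sample distributions is at most $Cnr^{d+4}$. For $n\le cr^{-(d+4)}$, Pinsker's inequality bounds their total variation distance by $1/2$. The two error probabilities of any test then sum to at least $1/2$. ■

## 6. Discussion

In Euclidean space a small eigenvalue of the gradient outer product marks a direction that matters little to the response. On a closed manifold with a nondegenerate regression function, it marks a direction in which the data hardly vary. Theorems 3 and 9 give the exact exponents of this relation, and Theorem 11 gives the corresponding exponent for the graphical model. A low rank matrix can still be obtained from an ambient gradient field. The reduction in rank then comes from the normal component of that field, which linear estimates cannot in general find.

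These results have limits. They concern the rank and the small eigenvalues, and they do not prevent a leading eigenvector from being informative in a particular problem. The constants deteriorate as $f$ approaches a degenerate function, as the product example requires, and (9) bounds this dependence. Manifolds with boundary are not covered, since trajectories can leave through the boundary without meeting a critical point. The sample size in Theorem 11(b) is a lower bound only, and we have not determined the minimax rate for the graph.
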